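# A Fourth-Power Threshold for Identifying Communities with Linearly Many Selfish Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a community formation game, the nodes of a social network join and leave overlapping communities to improve their own utilities. We ask when some choice of gain and loss functions lets them find the true communities with a constant number of moves per agent on average. We study the regular block model with two planted sides, fixed degree $d+1\ge3$, and a fraction $(1-\lambda)/2$ of crossing edges. Here spectral methods succeed when $d\lambda^2>1$.

We show that the threshold for selfish agents is $d\lambda^4=1$. Above it, we construct a potential game and an initial profile whose dynamics reach, in $O(n)$ moves, a local equilibrium correlated with the planted sides. Below it, $O(n)$ moves reveal nothing about the sides. The lower bound is unconditional. It covers all utilities that depend on a neighborhood of bounded radius and on the community sizes, provided that the game has $n^{o(1)}$ communities, starts with $O(n)$ memberships chosen independently of the network, and runs for $n^{1+o(1)}$ steps. Our construction also gives a sequential algorithm that runs in $O(n)$ time when $d\lambda^4>1$.

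## 1 Introduction

Communities in a social network form through many small decisions of its members. Chen, Liu, Sun and Wang [9] turned this observation into a method of community detection. Each node is an agent with a gain function and a loss function. Agents are picked at random to join, leave or switch communities, and the resulting equilibrium is the output. They bounded the number of moves through the range of a potential function, tested one pair of functions experimentally, and asked for better ones.

Two issues remain. First, we do not know whether the freedom to design utilities is enough to identify communities in a sparse network. Second, we do not know what is lost by asking individuals to do the work. A person changes affiliations only a few times, however large the society is. The potential argument expresses the same restriction: if the total value at stake is proportional to the population, and every move gains at least one unit, then there are $O(n)$ moves. In contrast, the standard algorithms for sparse block models pass over the whole network about $\log n$ times.

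In this paper, we address both issues for a regular network with two planted sides. Let $d+1$ be the degree and let $\lambda$ be the correlation between the sides of two friends. When $d\lambda^2>1$, we give a game that identifies the sides with $O(n\log^2n)$ moves. With $O(n)$ moves, the threshold is instead

$$d\lambda^4=1 .$$

For example, at degree 20, spectral methods tolerate about 38% of crossing edges, while a constant number of moves per agent tolerates about 26%.

The exponent has a simple explanation. Suppose that a sample of density $d^{-j}$ holds reliable labels. A linear budget allows this sample to spread its labels to distance $j$, and allows a second sample to collect labels from distance $j$. Each member of the second sample then hears about $d^j$ votes, each of correlation $\lambda^{2j}$. The signal-to-noise ratio is $(d\lambda^4)^j$. When this is large, the second sample can be denser than the first, and repeating the step has a geometrically summable cost.

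Our main task is to show that nothing does better. We prove that if $d\lambda^4<1$, then information about the sides cannot concentrate on a small set of edges. Moves by a small fraction of the agents can therefore increase this information by only a constant factor. The proof applies even to a central planner of unlimited computational power who uses a limited number of sparse neighborhood queries.

In summary, we determine the detection threshold, apart from the case of equality, for local games with $n^{o(1)}$ communities, $n^{1+o(1)}$ steps and $O(n)$ moves. We know of no earlier superlinear lower bound on the total work of such dynamics, and of no earlier $O(n)$-time algorithm for a symmetric block model of constant degree.

### 1.1 Related work

The Kesten–Stigum threshold $d\lambda^2=1$ was predicted for the sparse block model by Decelle et al. [11]. It was established for two communities and independent edges by Mossel, Neeman and Sly [21, 22] and Massoulié [19]. Abbe and Sandon [1] reach it in $O(n\log n)$ time. We use the degree regular model of Banks, Mohanty and Raghavendra [3]. They conjectured an analogue of Friedman's theorem [14] for it, and a recent preprint [25] studies this question by the polynomial method. We include a short proof of the spectral statement that we need, but do not claim the count of outlying eigenvalues as new.

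Becchetti et al. [4, 5] analyze averaging dynamics that find communities with at least logarithmic work per node. Cohen-Addad et al. [10] analyze Louvain's local moves on networks of polynomial degree, and Bhamidi et al. [6] exhibit obstacles to local optimization of modularity. These results concern particular rules or objectives.

Algorithms of radius $o(\log n)$ cannot identify the sides; see Kanade, Mossel and Schramm [17]. That argument limits how far information travels and does not limit total work. Indeed, our game with $O(n)$ moves gets around it. Simchowitz, El Alaoui and Recht [23] prove that logarithmically many matrix–vector products are needed to find a spike in a Gaussian matrix. Like them, we bound the growth of information, but we allow $n^{o(1)}$ products and charge only for their supports.

Our counting argument belongs to the family of vertex–edge entropy inequalities of Bowen [7] and Backhausz and Szegedy [2]. The contraction of beliefs along a tree is classical [13]. Searching from both ends of a path is familiar from PageRank estimation [18].

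Section 2 defines the model and states the results. Section 3 constructs the game, and Section 4 proves the lower bound. Section 5 discusses the limitations.

## 2 A framework for detection by selfish moves

### 2.1 Community formation game

Each agent $i\in[n]$ chooses a label set $L_i\subseteq[k]$, and receives utility $u_i=g_i-\ell_i$, her gain minus her loss. A *membership* is a pair $(i,c)$ with $c\in L_i$. We write $|c|$ for the size of community $c$.

**Definition 1 (Local game).** *The view of agent $i$ is the rooted graph induced on the agents within distance $r$ of her, together with their label sets, up to isomorphism. A game is local with radius $r$ if $u_i$ is a function of $i$, her view, and the $k$ community sizes.*

These functions may depend on the parameters of the network model, but not on the sampled network. On a regular graph, the personalized modularity game of [9] is local with radius 1.

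We use the dynamics LocalEquilibrium of [9], started from a profile that is independent of the network and its sides. In each *step*, a uniformly random agent performs her best operation among *join*, *leave* and *switch*, provided that it strictly improves her utility. Ties are broken toward the smallest label. A step that changes the profile is a *move*. A profile that admits no improving operation is a *local equilibrium*.

For the lower bound we allow any *response rule*. The chosen agent stays or performs one operation, according to an arbitrary randomized function of her identity, her view and the community sizes.

A function $\Phi$ is a *potential* if every unilateral deviation changes it by the change in the deviator's utility. A family $\{f_i\}$ is *locally linear* [9] if every deviation of agent $i$ changes $f_i$ by a fixed multiple of the change in $\sum_jf_j$.

### 2.2 Planted networks and main results

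Fix an integer $D\ge3$ and $\lambda\in(0,1)$, and put $d=D-1$. Let $n$ be even, and let $b=(1-\lambda)Dn/4+O(1)$ be an integer with $Dn/2-b$ even.

**Definition 2 (Planted network).** *Choose sides $\sigma\in\{\pm1\}^n$ uniformly subject to $\sum_i\sigma_i=0$. Choose $G$ uniformly among the simple $D$-regular graphs with exactly $b$ edges between the sides. The overlap of $C\subseteq[n]$ is $\operatorname{ov}(C)=\frac2n\left|\sum_{i\in C}\sigma_i\right|$.*

A process *identifies the sides* if its output has overlap at least a positive constant with probability $1-o(1)$ (w.h.p.). Implicit constants may depend on $D$, $\lambda$ and $r$.

**Theorem 1.** *Suppose $d\lambda^4>1$. For every large $n$ there are a local game with radius 2 and $O(\log^4n)$ communities, and an initial profile with $O(n)$ memberships, such that the following hold.*

1. *The gain and loss functions are integer-valued and locally linear. On every $D$-regular graph, the game has a potential whose maximum exceeds its initial value by $O(n)$.*
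2. *W.h.p., LocalEquilibrium reaches a local equilibrium within $O(n\log^4n)$ steps and $O(n)$ moves, and a designated community identifies the sides.*

*If only $d\lambda^2>1$ is assumed, the same holds with the bounds on the potential and on the moves replaced by $O(n\log^2n)$.*

**Theorem 2.** *Suppose $d\lambda^4<1$, and fix $r$. There is a constant $K$ such that the following holds for all $k,N,w\ge1$, which may depend on $n$. Take any response rule of radius $r$ with $k$ communities, and an initial profile with at most $wn$ memberships. Stop after $Nn$ steps or $wn$ moves, whichever comes first. Then any set $C$ computed from the initial profile and the history of moves satisfies, w.h.p.,*

$$\operatorname{ov}(C)\le e^{Kw}\left(\frac{\log(kN\log n)}{\log n}\right)^{1/16}.$$

Thus the overlap tends to zero if $k,N=n^{o(1)}$ and $w=O(1)$. If $k$ and $N$ are polylogarithmic, identifying the sides requires $w=\Omega(\log\log n)$.

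Say that a potential game has *linear stakes* if it starts with $O(n)$ memberships, its potential can rise by only $O(n)$, and every move gains at least a positive constant. Such a game makes $O(n)$ moves. The two theorems give the following.

**Corollary 1.** *Consider local games of bounded radius with linear stakes and $n^{o(1)}$ communities, run for $n^{1+o(1)}$ steps. Some such game identifies the sides if $d\lambda^4>1$. None does if $d\lambda^4<1$.*

### 2.3 Ports and walks

Give every agent $D$ *ports*, and match the ports uniformly subject to having $b$ crossing pairs. Write $\bar h$ for the partner of port $h$. Let $A$ be the adjacency matrix, and let $A_R$ count non-backtracking walks of length $R$. We use three standard facts.

**(F1)** The matching gives a simple graph with probability bounded away from zero. Conditioned on this, it gives the planted network [16, 24]. Hence statements that hold w.h.p. for the matching also hold w.h.p. for $G$.

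**(F2)** For fixed $R$, the expected number of agents whose radius-$R$ ball contains a cycle is $O(1)$. Also, $\sigma^{\mathsf T}A_R\sigma/n\to Dd^{R-1}\lambda^R$ in probability [3, 24].

**(F3)** Let $Z$ be a function of independent uniform permutations of sets of total size $M$. If one transposition changes $Z$ by at most $c$, then $\Pr(|Z-\mathbb EZ|>u)\le2e^{-u^2/(2Mc^2)}$ [20].

Define polynomials by $U_{-1}=0$, $U_0=1$ and $U_{s+1}(x)=xU_s(x)-dU_{s-1}(x)$. Put $P_s=U_s-U_{s-2}$ for $s\ge1$. Then $A_s=P_s(A)$, and

$$U_s(\zeta+d/\zeta)=\sum_{i=0}^s\zeta^{s-i}(d/\zeta)^i .$$

For real $|\zeta|\ge\sqrt d$, it follows that $|U_s|$ and $|P_s|$ are at least $|\zeta|^s$ at $\zeta+d/\zeta$. Both are at most $2(s+1)|\zeta|^s$ on the interval $|x|\le|\zeta+d/\zeta|$.

**Lemma 1.** *For every $R\ge1$ there is $\gamma>0$ such that, w.h.p., every vector $f$ supported on at most $\gamma n$ agents satisfies $\|A_Rf\|\le3(R+1)d^{R/2}\|f\|$.*

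*Proof.* Fix a small $\epsilon>0$. Any $j\le Dn/8$ specified pairs of ports are all matched with probability at most $(O(1)/n)^j$. So the probability that some $u$ agents span more than $(1+\epsilon)u$ edges is at most $(O(1)(u/n)^\epsilon)^u$, when $u/n$ is small. Summing over $u$, there is $\gamma'>0$ such that w.h.p. no set of at most $\gamma'n$ agents does so.

Let $W$ be the radius-$R$ neighborhood of the support of $f$, and choose $\gamma$ so that $|W|\le\gamma'n$. We use an orientation argument as in [15]. By the max-flow min-cut theorem, the edges of $G[W]$ can be divided fractionally between their endpoints so that every agent receives at most $1+\epsilon$. On the share of edge $uv$ given to $u$, apply $2|x_ux_v|\le\sqrt d\,x_u^2+x_v^2/\sqrt d$. Summing shows that the adjacency matrix $A_W$ of $G[W]$ has norm at most $(2+\epsilon)\sqrt d$. Since $A_Rf=P_R(A_W)f$, the claim follows by continuity when $\epsilon$ is small. □

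## 3 Local equilibrium and a multilevel algorithm

We first describe the spectrum of $G$. We then find the informative eigenvector using sparse samples, and turn this computation into a game.

### 3.1 The informative eigenvector

**Lemma 2.** *Suppose $\sqrt d<\zeta_0<d\lambda$. There is $c>0$ such that, w.h.p., $A$ has exactly one eigenvalue on $\mathbf 1^\perp$ of modulus at least $\zeta_0+d/\zeta_0$. It equals $\zeta+d/\zeta$ with $\zeta=d\lambda+o(1)$. Its eigenvector $\psi$, scaled so that $\|\psi\|^2=n$, satisfies $|\psi^{\mathsf T}\sigma|\ge cn$.*

*Proof.* Call an eigenvalue on $\mathbf 1^\perp$ *large* if it is $\zeta+d/\zeta$ with $\zeta$ real and $|\zeta|\ge\zeta_0$. Let $\psi$ be a corresponding eigenvector with $\|\psi\|^2=n$. For a port $h$ at $u$ whose partner is at $v$, set

$$\chi(h)=\psi(u)-\psi(v)/\zeta .$$

Let $(Bf)(h)$ be the sum of $f(\bar g)$ over the other ports $g$ at $u$. Write $\langle f\rangle$ for the average over ports, put $\bar f(h)=f(\bar h)$, and give each port the side of its owner. Then $B\chi=\zeta\chi$, $\langle\chi\rangle=0$ and $\langle\chi^2\rangle\le4$.

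We claim that, w.h.p. and uniformly over pairs $\psi,\psi'$ of such eigenvectors,

$$\langle\chi\,\overline{\chi'}\rangle=\lambda\langle\sigma\chi\rangle\langle\sigma\chi'\rangle+o(1).\tag{1}$$

*The lemma follows from (1).* Direct calculation gives

$$\langle\chi\bar\chi\rangle=\frac{(\zeta^2-1)(\zeta^2-d)}{D\zeta^3},\qquad\langle\sigma\chi\rangle=\frac{d(\zeta^2-1)}{D\zeta^2}\cdot\frac{\psi^{\mathsf T}\sigma}n .$$

Taking $\psi'=\psi$ in (1) shows that $\zeta>0$ and $|\psi^{\mathsf T}\sigma|\ge cn$. If $\psi'$ is orthogonal to $\psi$, the left side of (1) is zero, which is impossible. So there is at most one large eigenvalue.

If there were none, we would have $|\sigma^{\mathsf T}A_R\sigma|/n\le2(R+1)\zeta_0^R$, contradicting (F2) for large $R$. Therefore $\sigma^{\mathsf T}A_R\sigma/n$ lies between $c^2\zeta^R-2(R+1)\zeta_0^R$ and $2(R+1)\zeta^R$. By (F2), $\zeta=d\lambda+o(1)$.

*Proof of (1).* We show that $\chi$ has a short description that does not use a small random set of edges, and then test it on those edges. Fix $\epsilon>0$. We choose constants $M,p,\rho,j$, in this order.

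Let $f$ be the restriction of $\psi$ to the at most $4n/M^2$ agents with $|\psi|>M/2$. For any fixed $R$ and large $M$, Lemma 1 gives

$$\zeta_0^R\|f\|^2\le|\psi^{\mathsf T}A_Rf|\le3(R+1)d^{R/2}\|f\|\sqrt n .$$

Hence $\|f\|\le\epsilon\sqrt n$ for suitable $R$ and $M$. If $[\,\cdot\,]$ denotes clipping to $[-M,M]$, then $\langle(\chi-[\chi])^2\rangle\le4\epsilon^2$.

Mark each edge independently with a small probability $p\le\epsilon^2/M^2$, chosen so that $\alpha=d/((1-p)\zeta_0^2)$ is bounded away from 1 from below. Define $B'$ as $B$, omitting the terms in which $g$ is marked. This operator depends only on the unmarked edges. Put $\tilde\zeta=(1-p)\zeta$.

If the neighborhood of $h$ to depth $j$ is a tree, then $\tilde\zeta^{-i}(B'^i\chi)(h)$, for $0\le i\le j$, is a martingale starting at $\chi(h)$. Its $i$-th increment has variance $p(1-p)^i\tilde\zeta^{-2i}(B^i\chi^2)(h)$. Since $\langle B^i\chi^2\rangle=d^i\langle\chi^2\rangle$, its total variance, averaged over these ports, is at most $4p\sum_i\alpha^i=O(p)$.

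Take $j$ large and even, and put $Q=\lfloor\rho\tilde\zeta^j\rfloor\in[1,d^j]$. Let $y(h)$ be independent Poisson variables of means $Q\tilde\zeta^{-j}|\chi(h)|$, each given the sign of $\chi(h)$. Define

$$\hat\chi=B'^jy/Q .$$

Given the marks, its mean is $\tilde\zeta^{-j}B'^j\chi$. The additional variance, averaged over tree-like ports, is $O(\alpha^j/\rho)$, which is at most $p$ for large $j$. At such a port, $\hat\chi(h)$ is independent of whether $h$ is marked. The other ports number $o(n)$. Construct $\hat\chi'$ in the same way.

For any given pair $\psi,\psi'$, the following therefore all hold with probability at least $1/2$ over the marks and the Poisson variables.

- The integer vectors $y,y'$ have $\ell_1$-norm at most $3D\rho n$.
- Over marked ports, $[\hat\chi]-[\chi]$ and $[\hat\chi']-[\chi']$ have mean square $O(p)$.
- The averages of $[\chi]$, $[\chi']$, $\sigma[\chi]$, $\sigma[\chi']$ and $[\chi]\overline{[\chi']}$ over marked ports are within $o(1)$ of their averages over all ports.

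Now expose only $\sigma$, the unmarked edges, and the number of marked crossing edges. The marked ports are matched uniformly subject to this number. W.h.p. each side has $(1+o(1))pDn/2$ of them, and a fraction $(1-\lambda)/2+o(1)$ cross.

Fix $f,f'$ bounded by $M$. By (F3), with averages taken over marked ports,

$$\left|\langle f\,\overline{f'}\rangle-\langle f\rangle\langle f'\rangle-\lambda\langle\sigma f\rangle\langle\sigma f'\rangle\right|\le\epsilon\tag{2}$$

except with probability $e^{-\Omega(\epsilon^2pn/M^4)}$. There are only $e^{O(\rho\log(1/\rho))n}$ functions $[B'^jy/Q]$ with $\|y\|_1\le3D\rho n$ and $Q\le d^j$, and the exposed data determine all of them. For small $\rho$, inequality (2) thus holds w.h.p. for all their pairs.

Together, (2) and the three properties imply (1) with error $O(\epsilon+M\sqrt p)=O(\epsilon)$. So a graph with a pair violating this bound makes (2) fail with probability at least $1/2$. Such graphs have probability $o(1)$, and $\epsilon$ was arbitrary. □

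### 3.2 Sampling at many levels

Suppose $d\lambda^4>1$. Fix $\theta$ with $1/(d\lambda^4)<\theta<1$, and put $\rho_j=(\theta/d)^j$. Let $j_1$ be the largest integer with $\rho_{j_1}n\ge\log n$, and let $j_0$ be a large constant. Put $Z=(2D)^{2j_0+1}$.

> **Algorithm 1** Multilevel($G$)
>
> 1. For $j_0\le j\le j_1$, put each agent in $S_j$ independently with probability $\rho_j$.
> 2. Let $y_{j_1}$ consist of random signs on $S_{j_1}$ and zeros elsewhere.
> 3. For $j=j_1,\ldots,j_0$, define $z_j=U_{2j}(A)(DI-A)y_j$. If $j>j_0$, evaluate $z_j$ only on $S_{j-1}$. Let $y_{j-1}$ be its sign there, and zero elsewhere.
> 4. Evaluate $z_{j_0}$ everywhere. Draw independent uniform $\xi_v\in\{-Z+1,\ldots,Z\}$, and output $\{v:z_{j_0}(v)\ge\xi_v\}$.

**Theorem 3.** *If $d\lambda^4>1$, then Multilevel identifies the sides. W.h.p. it runs in $O(n)$ time on a unit-cost RAM.*

*Proof.* Choose $\zeta_0>\sqrt d$ with $d\zeta_0^4<\theta(d\lambda)^4$. Fix a graph satisfying Lemma 2, with $\psi^{\mathsf T}\sigma\ge cn$. In particular $\|\psi\|_1\ge cn$. W.h.p., $|S_j|\le2\rho_jn$ for all $j$.

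Put $a_j=\psi^{\mathsf T}y_j/n$. The factor $DI-A$ removes the constant vector, and $\zeta+d/\zeta$ is bounded away from $D$. Hence, if $a_j\ne0$, then $z_j=F_ja_j(\psi+e_j)$, where $F_j=\Omega(\zeta^{2j})$ and

$$\frac{\|e_j\|}{\sqrt n}=O\!\left(j\Big(\frac{\zeta_0}\zeta\Big)^{2j}\frac{\sqrt{\rho_j}}{|a_j|}\right)=O\!\left(\gamma^j\frac{\rho_j}{|a_j|}\right)\tag{3}$$

for a constant $\gamma<1$. The last step uses the choice of $\zeta_0$. Choose $j_0$ so that, for $j\ge j_0$, the inequality $|a_j|\ge c\rho_j/4$ makes (3) at most $c/4$.

At least $c^2n/4$ entries of $\psi$ have modulus at least $c/2$. W.h.p., $\Omega(\log n)$ of them lie in $S_{j_1}$. By the Littlewood–Offord inequality [12], a random signed sum with $u$ terms of modulus at least $c/2$ lies in a given interval of length $c$ with probability $O(u^{-1/2})$. Thus $|a_{j_1}|\ge c/(2n)$ w.h.p. Since $\gamma^{j_1}=n^{-\Omega(1)}$, the bound (3) is $o(1)$ at level $j_1$.

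Whenever $\|e_j\|\le c\sqrt n/4$, we have

$$|\psi^{\mathsf T}\operatorname{sign}(z_j)|\ge\|\psi\|_1-2\|e_j\|_1\ge cn/2 .$$

The set $S_{j-1}$ is independent of $z_j$. By Chebyshev's inequality, $|a_{j-1}|\ge c\rho_{j-1}/4$ except with probability $O(1/(\rho_{j-1}n))$. These probabilities sum to $O(1/\log n)$. By induction, $|\sigma^{\mathsf T}z_{j_0}|=\Omega(n)$ w.h.p.

The intermediate vectors $z^{(s)}=U_s(A)(DI-A)y_j$ have integer entries of modulus at most $(2D)^{s+1}$. So step 4 includes $v$ with probability $1/2+z_{j_0}(v)/(2Z)$, and the output has overlap $\Omega(1)$ w.h.p.

It remains to bound the cost. We compute $z^{(s)}$ by the recurrence for $U_s$. For $s\le j$, it vanishes beyond distance $j+1$ from $S_j$. For $s>j$, it is needed only within distance $2j-s$ of $S_{j-1}$. Thus level $j>j_0$ involves $O(d^j\rho_jn)=O(\theta^jn)$ agents, each computing $O(j)$ integers of $O(j)$ bits. The last level costs $O(n)$, and $\sum_jj^2\theta^j<\infty$. Each $S_j$ can be sampled in time proportional to its size by drawing the gaps between its elements. □

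### 3.3 Gain and loss functions

A *schedule* is a sequence of sets $C_1,\ldots,C_{k_1}$. The first few, called *seeds*, are fixed in advance. Membership of $v$ in each later set is decided by a rule applied to the earlier memberships of $v$ and of her unordered neighbors.

**Lemma 3.** *Suppose a schedule has $k_1=\log^{O(1)}n$ sets, whose total size is w.h.p. at most $W$. There is a local game of radius 2, with $O(k_1\log n)$ communities and integer-valued, locally linear gain and loss functions, whose potential can rise by at most $W+n$. Started from the seeds and one additional membership, LocalEquilibrium w.h.p. reaches a local equilibrium containing the scheduled sets within $O(nk_1\log n)$ steps.*

*Proof.* Put $q=\lceil4\log_2n\rceil$. After the labels $1,\ldots,k_1$, add clock labels $e_0,\ldots,e_{qk_1}$. The community $e_0$ is a seed containing only agent 1. Let $n_c$ be the initial size of seed $c$.

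A non-seed label $t\le k_1$ of agent $v$ is *endorsed* if its rule accepts $v$ in the current profile. A clock label $e_s$ with $s\ge1$ is endorsed if she also holds $e_{s-1}$. Let $\phi_v$ be $|L_v|$ minus twice the number of her non-seed labels that are not endorsed. Let $M$ be the total number of memberships, and define

$$\Psi=2\sum_{\text{seeds }c}\big||c|-n_c\big|+2\sum_{\text{non-seeds }t\le k_1}|t|\cdot\mathbf 1[e_{qt}\text{ is empty}]+2(M-W-n)_+ .$$

Set $g_i=\phi_i+\sum_{v\sim i}\phi_v$ and $\ell_i=\Psi$. These are locally linear with factors $1/(D+1)$ and $1/n$. The function $\Phi=\sum_v\phi_v-\Psi$ is a potential, and $\Phi\le\min(M,W+n)$.

Initially $\Phi=M$. At any profile with $\Phi=M$, leaving and switching cannot improve $\Phi$. A join improves it exactly when the equality is preserved, and then it gains 1. So the dynamics consist of such joins. In particular, agent 1 joins the clock communities in order. Say that community $t$ *opens* when she joins $e_{qt}$.

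Suppose that when $t$ opens, all earlier communities equal their scheduled sets. Until $t+1$ opens, the only improving operations are the next clock join and the joins of members of $C_t$ to $t$. By the tie-breaking rule, agent 1 makes her own join to $t$ first. She is picked at least $q$ times before $t+1$ opens, so any other agent is missed with probability at most $2^{-q}$.

A union bound and induction show that every community is completed in turn. The clock finishes within $O(nqk_1)$ steps w.h.p., and $O(n\log n)$ further steps complete the last community. No improving operation then remains. □

*Proof of Theorem 1.* Fix the random choices of Multilevel so that it still succeeds w.h.p. over $G$, with $|S_j|\le2\rho_jn$. Encode the sets $S_j$, the initial signs and the values $\xi_v$ as seeds.

At level $j$, use one set for each of the required distances from $S_{j-1}$. Use one set for the sign and for each binary digit of every computed vector, representing zero by no membership. The last set is the output. This is a schedule with $O(\log^3n)$ sets. By the cost analysis in Theorem 3, it has $O(n)$ memberships. Apply Lemma 3.

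If only $d\lambda^2>1$, use two levels, each with the whole population as its sample. Take $j$ to be a large multiple of $\log n$ in the first level, and a large constant in the second. The first bound in (3), with $\rho_j=1$, gives the same conclusion. This schedule has $O(\log^2n)$ sets. □

## 4 A lower bound for all gain and loss functions

Throughout this section, $d\lambda^4<1$. We prove the lower bound in a stronger model.

**Definition 3 (Planner).** *A planner knows the ports but not their matching. It adaptively queries sets of ports. The answer to a query $X$ is the unordered set $\{\bar h:h\in X\}$, and the cost is $|X|$. The planner may use randomness and unlimited computation. It first receives advice, which may depend on $G$, $\sigma$ and its random choices.*

**Theorem 4.** *Suppose $d\lambda^4<1$. There is a constant $K$ such that the following holds for $T\ge2$ and $w\ge1$. If a planner uses at most $T$ queries of total cost at most $wn$, and at most $a$ bits of advice, then its output $C$ satisfies, w.h.p.,*

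$$\operatorname{ov}(C)\le e^{Kw}\left(\frac{\log T}{\log n}+\frac an\right)^{1/16}.$$

A restriction on $T$ is necessary. By querying the digits of port names in base $n^\epsilon$, a planner learns the entire graph with $O(n^\epsilon/\epsilon)$ queries of total cost $O(n/\epsilon)$.

### 4.1 Simulating the agents

*Proof of Theorem 2 from Theorem 4.* We may assume $kN\log n\le n^{1/10}$, since otherwise the bound is trivial for large $K$. The planner draws the initial profile, the order of the agents, and all their random choices. It divides the steps into slots of length $\lfloor n/(N\log^4n)\rfloor$.

Call a step *exceptional* if the chosen agent's ball contains a cycle, or if another agent in that ball was picked earlier in the slot. The expected number of exceptional steps is $O(N+n/\log^4n)$. W.h.p., advice of $O(n/\log^2n)$ bits can list these steps and the actions taken in them.

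For a word in $[D]^j$ with $j\le r$, consider the walk that leaves successive agents through the ports named by the word. Given a set $X$ of agents, the planner can find, for every word, the agents whose walk ends in $X$. It queries all ports of $X$, sorts the answers by port number, and repeats. This takes $O(1)$ queries and costs $O(|X|)$.

Initially, $D$ queries reveal the port number of every port's partner. The procedure above then tells the planner which walks backtrack, and the initial labels at their ends. After each slot, it applies the procedure for each community to the agents whose membership changed.

The planner thus knows all tree-shaped views at the start of every slot. It also knows the current profile, so it can simulate every nonexceptional step exactly. It uses $O(kN^2\log^4n)$ queries of total cost $O(wn)$. □

### 4.2 The statistics of a run

We now prove Theorem 4. We may assume that $\log T/\log n+a/n\le e^{-16Kw}$. Fix the planner's random choices and an advice string. We will take a union bound over the strings.

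Append a query consisting of all ports of the output set. Split the queries so that each costs at most $\delta n$, where $\delta$ is a small constant chosen later. This replaces $w$ by $O(w)$ and $T$ by $O(wT)$, which only affects $K$. Pad the run to exactly $T$ queries.

For a port, let $o_t$ indicate that it belongs to query $t$, and let $i_t$ indicate that it belongs to the answer. Its *transcript* is $\tau=(o_t,i_t)_{t\le T}$, with prefixes $\tau^t$. Its partner has the reversed transcript $\bar\tau$, in which $o$ and $i$ are exchanged. The port is *active* at time $t$ if $(o_t,i_t)\ne(0,0)$. Put

$$J=\left\lfloor\frac{\log n}{2D\log(4T)}\right\rfloor,\qquad\eta=K_0\left(\frac wJ+\frac an\right),$$

where $K_0$ is a large constant. By our assumption, $J\ge1$ and $\eta$ is as small as we wish.

Once an edge has been active $J$ times, we *retire* it: we disclose it to the planner and omit its ports from later queries. The planner loses nothing. At most $wn/J$ edges are retired, and there are at most $(4T)^J$ transcripts.

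The *type* of an agent consists of her side $\sigma$ and, for each port, its transcript and the side $\bar\sigma$ of its partner. There are $O(\sqrt n)$ possible types. Let $\mu$ be the distribution of the type of a uniform agent, with her ports in random order. Let $\mu_e$ be the distribution of $(\sigma,\bar\sigma,\tau)$ at a uniform port. It is invariant under reversal.

Write $\mathbf h$ for an agent's $D$ transcripts, and $\mathbf o_t,\mathbf i_t$ for their entries at time $t$. Define

$$\pi=\frac12\prod_{h=1}^D\frac{1+\lambda\sigma\bar\sigma_h}2,\qquad\kappa(\mathbf h)=\prod_t\mu(\mathbf o_t\mid\mathbf h^{t-1}),\qquad p_\sigma(\tau)=\prod_t\mu_e(o_t\mid\sigma,\tau^{t-1}).$$

Conditional distributions on null events are chosen arbitrarily. We view $\kappa$ as a strategy of an agent who sends bits without knowing any side. We view $p_\sigma$ as a *source* that knows its side and communicates along one edge. These define two probability distributions:

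$$\nu=\pi\,\kappa(\mathbf h)\prod_{h=1}^Dp_{\bar\sigma_h}(\bar\tau_h),\qquad\nu_e=\frac{1+\lambda\sigma\bar\sigma}4\,p_\sigma(\tau)\,p_{\bar\sigma}(\bar\tau).$$

Under $\nu$, one agent talks to $D$ sources. Under $\nu_e$, two sources talk to each other. We write $\mathrm{KL}$ for relative entropy.

**Lemma 4.** *Except with probability $e^{-\eta n/2}$, both $\mathrm{KL}(\mu\|\nu)$ and $\mathrm{KL}(\mu_e\|\nu_e)$ are $O(\eta)$.*

*Proof.* All entropies below are taken under $\mu_e$. Define

$$\Delta(\mu)=\mathbb E_\mu\log\frac\mu{\pi\kappa}+\frac D2H(\tau\mid\sigma,\bar\sigma).$$

We first show that $\Delta\le\eta$ with the stated probability.

Let $\Sigma$ list the sides $(\sigma,\bar\sigma)$ of all ports. Let $\Pi$ be the planner's record of answers and disclosed edges. The matchings that produce $\Pi$ are exactly those that contain the disclosed edges and join ports with reversed transcripts. This follows by induction on the queries.

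The list $\Sigma$ is uniform among feasible lists. The product of $\pi$ over the agents is constant on these lists and gives them total mass $n^{-O(1)}$. Hence $\log\Pr(\Sigma)\le n\mathbb E_\mu\log\pi+O(\log n)$.

Suppose that the ports are colored with $O(\sqrt n)$ colors, with empirical entropy $H$, and that each color must be matched to its reverse. If this is feasible, Stirling's formula shows that the logarithm of the number of matchings is

$$\tfrac{Dn}2\big(\log(Dn/e)-H\big)+O(\sqrt n\log n).$$

Apply this to the colorings $(\sigma,\bar\sigma,\tau)$ and $(\sigma,\bar\sigma)$. Let $R_1$ count the pairings of retired ports that respect the first coloring. We obtain

$$\log\Pr(\Sigma,\Pi)\le n\mathbb E_\mu\log\pi-\tfrac{Dn}2H(\tau\mid\sigma,\bar\sigma)-\log R_1+O(\sqrt n\log n).\tag{4}$$

For a fixed $\mu$, consider another way to generate $(\Sigma,\Pi)$. Run the planner, but draw each agent's answers independently from $\mu(\mathbf i_t\mid\mathbf h^{t-1},\mathbf o_t)$. Pair newly retired ports uniformly subject to their transcripts, and abort if this is impossible. Finally, draw each agent's part of $\Sigma$ from $\mu(\cdot\mid\mathbf h)$. This gives a measure $Q_\mu$ of total mass at most 1. On outcomes whose empirical distribution is $\mu$,

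$$\log Q_\mu(\Sigma,\Pi)=n\mathbb E_\mu\log(\mu/\kappa)-\log R_0,\tag{5}$$

where $R_0$ counts the pairings of retired ports that respect transcripts only.

A transcript class with $u$ edges has at most $2^uu!$ pairings. At least $u!/4^u$ of them respect the sides, by the multinomial theorem. Thus $\log(R_0/R_1)=O(wn/J)$. Comparing (4) and (5), the probability of observing $\mu$ is at most

$$\exp\big(-n\Delta(\mu)+O(wn/J+\sqrt n\log n)\big).$$

There are $e^{O(\sqrt n\log n)}$ choices of $\mu$, and $J\le\log n$. For large $K_0$, we get $\Pr(\Delta>\eta)\le e^{-\eta n/2}$.

Next we bound the two divergences by $\Delta$. Put $\mathcal F_t=(\sigma,\bar\sigma,\tau^{t-1})$, and consider the sums of conditional mutual informations

$$\Lambda_1=\sum_tI(o_t;i_t\mid\mathcal F_t),\qquad\Lambda_2=\sum_tI(o_t;\bar\sigma\mid\sigma,\tau^{t-1}).$$

By reversal symmetry,

$$H(\tau\mid\sigma,\bar\sigma)=2\sum_tH(i_t\mid o_t,\mathcal F_t)+\Lambda_1=2\sum_tH(o_t\mid\mathcal F_t)-\Lambda_1 .\tag{6}$$

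Define $\tilde\nu$ as $\nu$, except that each incoming bit is drawn from $\mu_e(i_t\mid o_t,\mathcal F_t)$. The first identity in (6) gives $\Delta=\mathrm{KL}(\mu\|\tilde\nu)+\frac D2\Lambda_1$. In particular $\Lambda_1\le\Delta$.

Under $\tilde\nu$, the bit $o_t$ at a port is independent of its $\bar\sigma$ given $(\sigma,\tau^{t-1})$, because $\kappa$ does not use sides. Project to one port and apply the chain rule. This gives $\Lambda_2\le\mathrm{KL}(\mu\|\tilde\nu)\le\Delta$. The same projection bounds the divergence $\Lambda_0$ of the law of $(\sigma,\bar\sigma)$ from $(1+\lambda\sigma\bar\sigma)/4$ by $\Delta$. The second identity in (6) now gives

$$\mathrm{KL}(\mu\|\nu)=\Delta+\tfrac D2\Lambda_1+D\Lambda_2,\qquad\mathrm{KL}(\mu_e\|\nu_e)=\Lambda_0+\Lambda_1+2\Lambda_2 .$$

Both are $O(\Delta)$. □

**From agents to balls.** Consider a ball of constant radius $R$ in the $D$-regular tree, including its outgoing edges. Let $\mu_R$ be the Markov extension of $\mu$. The root has law $\mu$, and each child has law $\mu$ conditioned on the data of the edge to her parent.

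Define $\nu_R$ as follows. The root has a uniform side, and sides propagate along edges with correlation $\lambda$. Every agent in the ball follows $\kappa$. At the far end of every outgoing edge is a source.

The probability of a configuration under $\mu_R$ is the product of $\mu$ over agents, divided by the product of $\mu_e$ over internal edges. The same formula holds for $\nu_R$ with $\nu$ and $\nu_e$. So $\mathrm{KL}(\mu_R\|\nu_R)$ is at most $\mathrm{KL}(\mu\|\nu)$ times the size of the ball. On the event of Lemma 4, Pinsker's inequality gives

$$\|\mu_R-\nu_R\|_{\mathrm{TV}}=O_R(\sqrt\eta),\qquad\|\mu_e-\nu_e\|_{\mathrm{TV}}=O(\sqrt\eta).\tag{7}$$

**Lemma 5.** *For $t\le T$, let $f_t$ be a function from transcripts to $[0,\eta^{-1/8}]$, determined by $\mu$. Let $Y_t=\sum_gf_t(\tau_g)$, where $g$ ranges over the far ports of the outgoing edges of the ball. Suppose $G$ is simple and satisfies Lemma 1 for $R+1$. Outside an event of probability $2Te^{-\eta n}$, for all $t$,*

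$$\mathbb E_{\mu_R}Y_t^2\le O(R^2d^R)\,\mathbb E_{\mu_e}f_t^2+O_R\big((\mathbb E_{\mu_e}f_t)^2+\eta^{1/4}\big).$$

*Proof.* Define $Y_t(v)$ in the actual graph by summing over the arrival ports of the non-backtracking walks of length $R+1$ from $v$. Given $(\Sigma,\Pi)$, the ports that are not retired are matched uniformly within reversed classes $(\sigma,\bar\sigma,\tau)$.

Explore the ball of a uniform agent. Under $\mu_R$, partners are instead drawn with replacement from the reversed classes. The two explorations can be coupled unless a draw hits a retired port or an agent already visited. Each port drawn under $\mu_R$ is marginally uniform, so the expected reciprocal size of its class is $O(n^{-1/2})$. The coupling fails with probability $O_R(w/J+n^{-1/2})=O_R(\eta)$.

A transposition within a class changes $\frac1n\sum_vY_t(v)^2$ by $O_R(\eta^{-1/4}/n)$. By (F3), except with probability $2e^{-\eta n}$,

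$$\tfrac1n\sum_vY_t(v)^2=\mathbb E_{\mu_R}Y_t^2+O_R(\eta^{1/4}).$$

Let $\tilde f(u)$ be the sum of $f_t$ over the ports of $u$. Then $Y_t(v)\le(A_{R+1}\tilde f)(v)$. Split $\tilde f$ into its entries above and below $1/\gamma$ times its average, with $\gamma$ from Lemma 1. The first part is supported on at most $\gamma n$ agents, so Lemma 1 applies to it. The second part is $O_R(\mathbb E_{\mu_e}f_t)$ everywhere. These give the two terms of the bound. □

### 4.3 Information cannot concentrate

Let $\nu^0=\frac14p_\sigma(\tau)p_{\bar\sigma}(\bar\tau)$ be the law of two sources with independent sides, and write $\mathbb E^0$ for its expectation. The density of $\nu_e$ with respect to $\nu^0$ lies in $[1-\lambda,1+\lambda]$. Define

$$x_t(\tau)=\frac{p_+(\tau^t)-p_-(\tau^t)}{p_+(\tau^t)+p_-(\tau^t)},\qquad V_t=\sum_{s\le t}(x_s-x_{s-1})^2,\qquad I_t=\mathbb E^0x_t^2,$$

with $0/0=0$. Under $\nu^0$, the process $x_t=\mathbb E^0[\sigma\mid\tau^t]$ is a martingale starting at zero. The quantity $I_t$ measures the information sent along a typical edge.

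We use Burkholder's inequality [8]. For each $q>1$, the $q$-th absolute moment of a martingale starting at zero and the $(q/2)$-th moment of its sum of squared increments are within factors depending only on $q$.

From now on, assume the conclusions of Lemmas 4 and 5, with $f_t=\min(V_t,\eta^{-1/8})$ and with the constant $R$ chosen in the next proof. Since $2^a(e^{-\eta n/2}+2Te^{-\eta n})=o(1)$, these hold w.h.p. for all advice strings at once.

**Lemma 6.** *For all $t$, we have $\mathbb E^0x_t^4=O(I_t^2+\eta^{1/4})$. The constant depends only on $D$ and $\lambda$.*

*Proof.* Constants without a subscript $R$ are independent of $R$.

*Step 1: the belief at the root.* Under $\nu_R$, reveal the transcripts round by round. Within a round, reveal the bits sent by the agents first, and then the bits sent by the sources, one at a time. The conditional mean of the root's side is a martingale. Let $F_t$ be its value after round $t$.

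The strategy $\kappa$ does not use sides. So the posterior of the sides is their prior multiplied by the likelihoods of the sources, and it is computed by the usual recursion on a tree. A source with belief $x$ sends $\operatorname{artanh}(\lambda x)$ to its parent. An agent whose incoming values sum to $u$ sends $\operatorname{artanh}(\lambda\tanh u)$. The root's belief is the hyperbolic tangent of her sum.

The first map is $\lambda/(1-\lambda^2)$-Lipschitz, and the second is $\lambda$-Lipschitz. A change $\Delta x$ at one source therefore changes the root's belief by $O(\lambda^R|\Delta x|)$. Bits sent by agents do not change it. By Burkholder's inequality,

$$\mathbb E_{\nu_R}F_t^4\le O(\lambda^{4R})\,\mathbb E_{\nu_R}\Big(\sum_gV_t(\tau_g)\Big)^2 .\tag{8}$$

*Step 2: the sum over sources.* If the side of source $g$ is made independent of the other sides, then $x_t(\tau_g)$ is a martingale bounded by 1. The density of $\nu_R$ with respect to this modified law is at most 2. Hence $\mathbb E_{\nu_R}V_t(\tau_g)^4=O(1)$, and

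$$\mathbb E_{\nu_R}(V_t-f_t)^2(\tau_g)=O(\eta^{1/4}).$$

Together with (7), this bounds the expectation on the right of (8) by $2\mathbb E_{\mu_R}Y_t^2+O_R(\eta^{1/4})$. Also, (7) and Burkholder's inequality give

$$\mathbb E_{\mu_e}f_t^2=O(\mathbb E^0x_t^4+\eta^{1/4}),\qquad\mathbb E_{\mu_e}f_t=O(I_t+\eta^{3/8}).$$

Lemma 5 now yields

$$\mathbb E_{\nu_R}F_t^4\le O\big(R^2(d\lambda^4)^R\big)\,\mathbb E^0x_t^4+O_R(I_t^2+\eta^{1/4}).\tag{9}$$

*Step 3: returning to one edge.* Put $x=x_t(\tau)$ and $\bar x=x_t(\bar\tau)$. By Bayes' rule,

$$z=\mathbb E_{\nu_e}[\sigma\mid\tau^t]=\frac{x+\lambda\bar x}{1+\lambda x\bar x}.$$

Define $\bar z$ symmetrically. Then

$$|x|\le\frac{|z|+|\bar z|}{1-\lambda},\qquad|z|\le\frac{|x|+|\bar x|}{1-\lambda}.\tag{10}$$

By reversal symmetry, $\mathbb E^0x_t^4=O(\mathbb E_{\nu_e}z^4)$.

Evaluate $z$ at a port of the root. By (7), the law of this port under $\nu_R$ is within $O_R(\sqrt\eta)$ of $\nu_e$. Therefore

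$$\mathbb E_{\nu_e}z^4=\mathbb E_{\nu_e}\sigma z^3=\mathbb E_{\nu_R}F_tz^3+O_R(\sqrt\eta)\le\tfrac14\mathbb E_{\nu_R}F_t^4+\tfrac34\mathbb E_{\nu_e}z^4+O_R(\sqrt\eta).$$

It follows that $\mathbb E^0x_t^4\le O(1)\,\mathbb E_{\nu_R}F_t^4+O_R(\sqrt\eta)$. Substitute (9). Since $d\lambda^4<1$, we can fix $R$ so that the coefficient of $\mathbb E^0x_t^4$ on the right is at most $1/2$. □

*Proof of Theorem 4.* Group the queries into $O(w/\delta)$ consecutive blocks, each of cost at most $\delta n$. Consider a block $(t,u]$, and let $E$ be the event that a port is active in it. We have $\mu_e(E)\le\delta$, so $\nu^0(E)=O(\delta+\sqrt\eta)$.

Put $X=x_u-x_t$ and $q=\nu^0(E\mid\tau^t)$. Silence can also change a belief, so we must bound $X$ outside $E$. There, $X$ equals a function $y$ of $\tau^t$. The martingale property and Cauchy–Schwarz give

$$(1-q)^2y^2=\big(\mathbb E^0[X\mathbf 1_E\mid\tau^t]\big)^2\le q\,\mathbb E^0[X^2\mathbf 1_E\mid\tau^t].$$

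When $q\le1/2$, the contribution of silence to $\mathbb E^0[X^2\mid\tau^t]$ is thus at most that of activity. Moreover, $\nu^0(q>1/2)\le2\nu^0(E)$. Using Cauchy–Schwarz again, and then Lemma 6,

$$I_u-I_t=\mathbb E^0X^2\le4\sqrt{\nu^0(E)\,\mathbb E^0X^4}=O\Big(\sqrt{\delta+\sqrt\eta}\Big)\,(I_u+\eta^{1/8}).$$

Choose $\delta$ small, depending only on $D$ and $\lambda$. Since $\eta$ is small, we obtain $I_u\le2I_t+\eta^{1/8}$. Starting from $I_0=0$, this gives

$$I_T\le e^{O(w)}\eta^{1/8}.$$

The last queries consist of the ports of the output set $C$. So the transcript of any port that is not retired determines whether its owner is in $C$. By (7) and (10),

$$\operatorname{ov}(C)\le2\,\mathbb E_{\nu_e}\big|\mathbb E_{\nu_e}[\sigma\mid\tau]\big|+O(\sqrt\eta)=O\big(\sqrt{I_T}+\sqrt\eta\big)\le e^{O(w)}\eta^{1/16}.$$

Finally, $\eta=O(w\log T/\log n+a/n)$, which proves the theorem. □

## 5 Conclusion

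We have located the threshold at which a constant number of selfish moves per agent can identify two planted sides in a regular network. In the range $d\lambda^4<1<d\lambda^2$, the sides can be found, and even found by a potential game. Within the limits of Corollary 1, however, no choice of gain and loss functions finds them with linear stakes.

The results have limitations. The game of Theorem 1 is designed to attain the threshold and is not a model of social behavior. We prove only a positive constant overlap for it. Its agents hold overlapping memberships, but the planted sides are disjoint. Theorem 2 covers personalized modularity with $n^{o(1)}$ labels, but not the singleton initialization of [9], which uses $n$ labels. It also does not cover runs much longer than $n^{1+o(1)}$ steps.

Several questions remain. Between the two thresholds, with polylogarithmic $k$ and $N$, our bounds on the moves per agent are $\Omega(\log\log n)$ and $O(\log^2n)$. We expect the answer to be close to $\log n$. The case $d\lambda^4=1$, irregular degrees and overlapping planted communities are also open.
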